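# Tight Bounds on the Number of Integer Variables in Minimizer-Preserving Reformulations of Polynomial Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Vera and Zuluaga rewrite a non-convex quadratic program over a polytope $\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$ as a mixed-integer linear program (MILP) with $n$ binary variables and no discretization error. We ask whether fewer integer variables suffice, and whether the degree can be raised. On the simplex, $n$ is optimal among mixed-integer convex formulations that access the quadratic objective only through its gradient at one point. For higher degrees, we study mixed-integer convex formulations that keep every global minimizer. Every cubic program has an exact semidefinite formulation of this kind with $n$ binary variables, and some cubic programs need $n-1$. Some quartic programs have no exact formulation of this kind.

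More generally, fix the degree, scale the polytope into the unit cube, and scale the objective to have coefficient $\ell_1$-norm at most one. Suppose that at most $r$ variables occur in monomials of degree four or more. For additive error $0<\epsilon<1/(8n^5)$, the worst-case number of integer variables in such formulations is
$$n+\tfrac14\min\{r,n-2\}\log_2(1/\epsilon)\pm O(1+r\log n).$$
The lower bound allows general integer variables and formulations of any size. For rational data, the upper bound is attained by a MILP constructed in polynomial time.

## 1 Introduction

Minimizing a polynomial over a polytope is a basic problem of global optimization, and it is NP-hard already in degree two. One way to solve it is to pass the non-convexity to an integer programming solver. This is usually done by discretization, so the number of integer variables grows with the required accuracy.

Quadratic programs are an exception. Xia et al. (2020) combine the Karush-Kuhn-Tucker (KKT) conditions, an identity of Giannessi and Tomasin (1973), and bounds on the dual variables. They obtain an exact MILP, called IQP, with one binary variable for each of the $n$ non-negativity constraints.

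In this paper, we study the limits of this reformulation. We show that IQP cannot save even one integer variable on the simplex, as long as the objective enters only through its gradient at one point (Theorem 2). We then allow arbitrary dependence on the objective, but require that every global minimizer remain feasible, as it does in IQP. In this setting, exact reformulation extends to degree three and no further:

- Every cubic program has an exact mixed-integer semidefinite formulation with $n$ binary variables and explicit big-M constants (Theorem 1).
- Some cubic programs need $n-1$ integer variables. A single quartic monomial can rule out every exact formulation (Theorem 3).
- For fixed degree and small error $\epsilon$, each variable that occurs in a monomial of degree at least four costs $\frac14\log_2(1/\epsilon)$ integer variables in the worst case, up to terms independent of $\epsilon$. At most $n-2$ variables incur this cost (Theorem 4 and Corollary 1).

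The constant $\frac14$ has a short explanation. The Hessian of a cubic is affine. Hence the points of a face at which it is positive semidefinite along the face form a convex set, and the cubic is convex on that set. A cubic model therefore needs no integer variables beyond those that select the face, and its error on a cell of side $h$ is of order $h^4$. A quartic whose minimizers form a paraboloid shows that larger convex pieces are impossible.

We close this section with a review of related work. Gondzio and Yıldırım (2021) give further exact MILP formulations of quadratic programs on the simplex. Among discretizations, Bienstock and Muñoz (2018) use about $\log_2(1/\epsilon)$ binary digits per variable for polynomial programs. The piecewise linear relaxations of Beach et al. (2022) use about $\frac12\log_2(1/\epsilon)$ binary variables per squared variable. Both approximate the objective at all points, whereas we exploit optimality conditions. For cubic and higher-degree programs, see also the branch-and-bound method of Bertsimas et al. (2025). Cevallos et al. (2018) bound the number of integer variables in small formulations of a fixed polytope. Those bounds do not apply when, as in IQP, the constraints depend on the objective.

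The work closest to our constructions is that of Ahmadi and Zhang (2022). They study the region in which the Hessian of a cubic is positive semidefinite, and they find unconstrained second-order points of cubics by semidefinite programming. Section 2 combines their idea with the approach of Xia et al. (2020), so that all the faces of a polytope are handled in one program. Our lower bounds use the midpoint argument of Lubin et al. (2022).

Section 2 introduces the model and treats cubic programs. Section 3 proves the lower bounds, Section 4 constructs the matching MILP, and Section 5 concludes.

## 2 Solution Approach for cubic programs

We consider the polynomial program
$$\mathrm{PP}:\qquad p^*=\min\{p(x): x\in F\},\qquad F=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},$$
where $A\in\mathbb R^{m\times n}$ and $n\ge2$. We assume that $F$ is non-empty and bounded. After scaling the variables, we may and do assume that $F\subseteq[0,1]^n$.

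We write $\|p\|$ for the sum of the absolute values of the coefficients of $p$, $e$ for the all-ones vector, and $X\bullet Y$ for the trace inner product. The standard simplex is $\Delta=\{x\ge0: e^\top x=1\}$.

**Definition 1.** Let $K$ be a convex set of points $(x,t,w,z)$, where $x\in\mathbb R^n$, $t\in\mathbb R$, $z\in\mathbb R^k$, and $w$ has any finite dimension. A point of $K$ is *feasible* if $z\in\mathbb Z^k$. For $\epsilon\ge0$, we call $K$ an *$\epsilon$-formulation* of PP with $k$ integer variables if:

- (a) every feasible point satisfies $x\in F$ and $t\ge p(x)-\epsilon$;
- (b) every global minimizer $x$ of PP extends to a feasible point with $t\le p^*$.

A $0$-formulation is called *exact*.

Minimizing $t$ over the feasible points gives a value in $[p^*-\epsilon,p^*]$. Every optimal solution yields a point $x\in F$ with $p(x)\le p^*+\epsilon$. IQP is exact in this sense, because the proof of its dual bound applies to every global minimizer.

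For $J\subseteq\{1,\dots,n\}$, let $L_J=\{v\in\ker A: v_j=0\text{ for }j\in J\}$. If $x$ is a local minimizer and $J=\{j:x_j=0\}$, then small moves in both directions along any $v\in L_J$ stay in $F$. Thus
$$\nabla p(x)^\top v=0\quad\text{and}\quad v^\top\nabla^2p(x)v\ge0\qquad\text{for all }v\in L_J.\tag{1}$$

### 2.1 Mixed-integer semidefinite programming reformulation

Dropping the constant term, write a cubic as
$$p(x)=f^\top x+\tfrac12x^\top Hx+\tfrac16\sum_{i=1}^nx_i\,x^\top T_ix,$$
where $H$ is symmetric and $(T_i)_{jl}$ is symmetric in $i,j,l$. Define the affine maps
$$W(x)=H+\sum_ix_iT_i,\qquad g(x,X)_i=f_i+(Hx)_i+\tfrac12T_i\bullet X.$$
Then $W(x)=\nabla^2p(x)$ and $g(x,xx^\top)=\nabla p(x)$.

Let the columns of $N$ form a basis of $\ker A$, and let $M\ge0$. Consider the following program in the vectors $x,\mu,\lambda,z$ and the symmetric matrices $X,\Lambda$:
$$
\begin{array}{rll}
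\mathrm{ICP}:\quad\min&\frac23f^\top x+\frac16H\bullet X-\frac13b^\top\mu\\
\text{s.t.}&g(x,X)+A^\top\mu-\lambda=0\\
&N^\top(W(x)-\Lambda)N\succeq0\\
&Ax=b,\quad AX=bx^\top,\quad \begin{bmatrix}1&x^\top\\x&X\end{bmatrix}\succeq0\\
&0\le x_j\le z_j,\quad X_{jj}\le x_j&j=1,\dots,n\\
&|\lambda_j|\le M(1-z_j)&j=1,\dots,n\\
&|\Lambda_{ij}|\le M(2-z_i-z_j)&i,j=1,\dots,n\\
&z\in\{0,1\}^n.
\end{array}
$$
The constraints do not force $X=xx^\top$. However, the resulting error in the objective is never negative.

**Proposition 1.** *At every feasible point of ICP, we have $x\in F$, and the objective value equals*
$$p(x)+\tfrac16W(x)\bullet(X-xx^\top)\ \ge\ p(x).$$

*Proof.* Clearly $x\in F$ and $x^\top\lambda=0$. Multiplying the first constraint by $x$ gives
$$-b^\top\mu=f^\top x+x^\top Hx+\tfrac12\Big(\sum_ix_iT_i\Big)\bullet X.$$
Let $Z=X-xx^\top$. The objective then equals
$$f^\top x+\tfrac13x^\top Hx+\tfrac16W(x)\bullet X=p(x)+\tfrac16W(x)\bullet Z.$$

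Let $J=\{j:z_j=0\}$. The constraints give $Z\succeq0$, $AZ=0$, and $Z_{jj}\le0$ for $j\in J$. Hence $Z$ is a sum of matrices $vv^\top$ with $v\in L_J$. Since $\Lambda_{ij}=0$ for $i,j\notin J$, each such $v$ satisfies
$$v^\top W(x)v=v^\top(W(x)-\Lambda)v\ge0.$$
Thus $W(x)\bullet Z\ge0$. ∎

### 2.2 Bounding the dual variables

It remains to choose $M$ so that no minimizer is lost. We must bound the matrix multiplier $\Lambda$ as well as $\lambda$. Both are controlled by the circuit imbalance of $A$ (see Dadush et al. 2020).

**Definition 2.** A *circuit* of $A$ is a non-zero vector of $\ker A$ whose support is minimal under inclusion. Let $\kappa\ge1$ be the least number such that $|u_i|\le\kappa|u_j|$ for every circuit $u$ and all $i,j$ with $u_j\ne0$.

**Theorem 1.** *Let $p$ have degree at most three, and let $M\ge12\kappa^2\|p\|$. Every local minimizer $x$ of PP extends to a feasible point of ICP with objective value $p(x)$. Consequently, ICP is an exact formulation with $n$ binary variables.*

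*Proof.* Let $J=\{j:x_j=0\}$. We first construct a matrix with bounded entries that maps $\ker A$ into $L_J$.

Regard the coordinates as linear functionals on $\ker A$. Choose $J'\subseteq J$ indexing a basis of the span of the functionals in $J$. Extend it to a set $J''$ indexing a basis of the dual space of $\ker A$. Let $u^j\in\ker A$, $j\in J''$, be the dual basis.

Any kernel vector whose support lies in that of $u^j$ vanishes on $J''\setminus\{j\}$, so it is a multiple of $u^j$. Thus $u^j$ is a circuit. Since $u^j_j=1$, we get $\|u^j\|_\infty\le\kappa$. Set
$$E=\sum_{j\in J'}u^je_j^\top,\qquad P=I-E,$$
where $e_j$ is the $j$th unit vector. The entries of $E$ and $P$ have absolute value at most $\kappa$, and $Pe_j=e_j$ for $j\notin J$. If $v\in\ker A$, then $Pv$ lies in $\ker A$ and vanishes on $J'$. It therefore vanishes on $J$, so $Pv\in L_J$.

Now let $z$ be the indicator vector of the support of $x$, and set
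$$X=xx^\top,\qquad\lambda=E^\top\nabla p(x),\qquad\Lambda=W(x)-P^\top W(x)P.$$
By (1), the vector $\nabla p(x)-\lambda=P^\top\nabla p(x)$ is orthogonal to $\ker A$, so it equals $-A^\top\mu$ for some $\mu$. Also by (1), $N^\top P^\top W(x)PN\succeq0$. Moreover, $\lambda_j=0$ and $\Lambda_{ij}=0$ for $i,j\notin J$.

On $[0,1]^n$ we have $\|\nabla p(x)\|_1\le3\|p\|$ and $\sum_{i,j}|W(x)_{ij}|\le6\|p\|$. Hence
$$|\lambda_j|\le3\kappa\|p\|\le M,\qquad|\Lambda_{ij}|\le6(1+\kappa^2)\|p\|\le M.$$
The remaining constraints are immediate, and Proposition 1 completes the proof. ∎

### 2.3 Computation of the dual bounds

For the simplex, $A=e^\top$. For the unit box written with slack variables, $A=[I,\ I]$. In both cases $\kappa=1$, so $M=12\|p\|$ is valid.

For a general integer matrix $A$, Cramer's rule scales each circuit so that its non-zero entries are subdeterminants of $A$, up to sign. Hadamard's inequality then gives $\kappa\le(\sqrt m\max_{i,j}|A_{ij}|)^m$. Thus ICP can be written down in polynomial time for any rational instance.

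Unlike in the quadratic case, rational linear constraints do not suffice.

**Example 1.** The minimum of $2x_1^3-3x_1$ over $\Delta\subseteq\mathbb R^2$ is $-\sqrt2$. A finite optimal value of a MILP with rational data is rational, so no such MILP is exact. See Bienstock et al. (2023) for more on irrationality in cubic programs.

## 3 Lower bounds

We use the following observation of Lubin et al. (2022). Among more than $2^k$ feasible points, two have integer parts $z$ that agree modulo $2$. By convexity, their midpoint is feasible.

### 3.1 Standard Quadratic Programming

Let $\nu(H)=\min\{x^\top Hx:x\in\Delta\}$. A linear term can be absorbed into $H$, so this covers all quadratic programs on the simplex.

**Definition 3.** A *gradient formulation* with $k$ integer variables is a convex set $K$ of points $(x,g,t,w,z)$, with $x\in\Delta$ and $z\in\mathbb R^k$, such that
$$\min\{t:(x,Hx,t,w,z)\in K,\ z\in\mathbb Z^k\}=\nu(H)$$
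for every symmetric $H$ with entries in $[-1,1]$, the minimum being attained. The set $K$ does not depend on $H$.

Only the optimal value is required to be correct here. IQP is a gradient formulation with $k=n$, once its big-M constant is fixed for the whole class of matrices. The same holds for the two basic formulations of Gondzio and Yıldırım (2021).

**Theorem 2.** *For $n\ge2$, every gradient formulation has at least $n$ integer variables.*

*Proof.* For $x\in\Delta$, let $B(x)=(I-xe^\top)^\top(I-xe^\top)$. Its entries lie in $[-2,2]$, and
$$B(x)x=0,\qquad y^\top B(x)y=\|y-x\|_2^2\quad\text{for }y\in\Delta.$$

Let $\theta=1/(8n)$. For a non-empty set $S\subseteq\{1,\dots,n\}$, let $x^S\in\Delta$ be uniform on $S$. Let $g^S$ equal $0$ on $S$ and $\theta$ elsewhere. Define
$$H_S=\theta B(x^S)+g^Se^\top+e(g^S)^\top.$$
The entries of $H_S$ lie in $[-\frac14,\frac14]$, and $H_Sx^S=g^S$. For $y\in\Delta$,
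$$y^\top H_Sy=\theta\|y-x^S\|_2^2+2(g^S)^\top y.$$
So $\nu(H_S)=0$, and $x^S$ is the only minimizer.

Take an optimal point $(x,H_Sx,0,w,z)$ of the formulation. It is also feasible for the admissible matrix $H_S+\frac14B(x)$. Hence $\nu(H_S+\frac14B(x))\le0$, which forces $x=x^S$. Thus, for every $S$, the set $K$ contains a point $(x^S,g^S,0,w^S,z^S)$ with $z^S$ integral.

Suppose that $k<n$. Since $2^n-1>2^k$, the points of two different sets $S,S'$ have a midpoint $(\bar x,\bar g,0,\bar w,\bar z)\in K$ with $\bar z$ integral. We have
$$\gamma:=\bar g^\top\bar x=\tfrac14\big((g^S)^\top x^{S'}+(g^{S'})^\top x^S\big)\ge\frac{\theta}{4n}.$$
Let $\bar H=\bar g\bar g^\top/\gamma+\frac14B(\bar x)$. Its entries have absolute value at most $4n\theta+\frac12=1$, and $\bar H\bar x=\bar g$. The formulation therefore gives $\nu(\bar H)\le0$. But
$$y^\top\bar Hy=(\bar g^\top y)^2/\gamma+\tfrac14\|y-\bar x\|_2^2>0$$
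for every $y\in\Delta$, a contradiction. ∎

### 3.2 Cubic and Quartic Programming

We return to Definition 1, in which $K$ may depend on the instance in any way. Define
$$p_0(x)=\sum_{i=1}^{n-1}x_i\big(x_i-\tfrac1n\big)^2$$
and, for $1\le r\le n-2$,
$$p_r(x)=\Big(x_{r+1}-\sum_{i=1}^rx_i^2\Big)^2+\sum_{i=r+2}^{n-1}x_i\big(x_i-\tfrac1n\big)^2.$$
These polynomials are non-negative on $\Delta$ and satisfy $\|p_r\|\le n^2$. Exactly $r$ variables occur in the quartic monomials of $p_r$.

**Theorem 3.** *Let $F=\Delta$ and $0\le\epsilon<1/(8n^3)$.*

1. *Every $\epsilon$-formulation for $p_0$ has at least $n-1$ integer variables.*
2. *For $1\le r\le n-2$, there is no exact formulation for $p_r$. If $\epsilon>0$, every $\epsilon$-formulation for $p_r$ has at least*
$$n-2+\frac r4\log_2\frac1\epsilon-r\log_2(4n)$$
*integer variables.*

*Proof.* In both cases $p^*=0$. Suppose that $\mathcal Z\subseteq\Delta$ is a set of zeros such that the objective exceeds $\epsilon$ at the midpoint of any two of them. By (b), each point of $\mathcal Z$ extends to a feasible point with $t\le0$. By (a), no two of these have a feasible midpoint. Hence $2^k\ge|\mathcal Z|$.

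For $p_0$, choose $x_1,\dots,x_{n-1}\in\{0,1/n\}$, and let $x_n$ complete the sum to one. This gives $2^{n-1}$ zeros. The midpoint of any two has $x_i=1/(2n)$ for some $i<n$, so its value is at least $1/(8n^3)>\epsilon$.

For $p_r$, fix $\sigma>2\epsilon^{1/4}$. Choose the coordinates as follows:

- $x_1,\dots,x_r$ are multiples of $\sigma$ in $[0,1/n]$;
- $x_{r+1}=\sum_{i\le r}x_i^2$, which is at most $1/n$;
- $x_{r+2},\dots,x_{n-1}\in\{0,1/n\}$;
- $x_n$ completes the sum to one.

This gives at least $2^{n-r-2}(n\sigma)^{-r}$ zeros in $\Delta$. If two of them, $x$ and $y$, differ in the first $r$ coordinates, then the first term of $p_r$ at their midpoint is
$$\Big(\tfrac14\sum_{i\le r}(x_i-y_i)^2\Big)^2\ge\sigma^4/16>\epsilon.$$
Otherwise, the second term is at least $1/(8n^3)$, as before. Thus $2^k\ge2^{n-r-2}(n\sigma)^{-r}$. Letting $\sigma\downarrow2\epsilon^{1/4}$ proves both claims. ∎

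For example, the problem of minimizing $(x_2-x_1^2)^2$ over the triangle $\Delta\subseteq\mathbb R^3$ has no exact formulation. Its only monomial of degree above three is $x_1^4$.

### 3.3 Formulations that keep only some minimizers

One might try to avoid Theorem 3 by requiring only that the optimal solutions of the formulation be correct. This does not help for exact formulations whose variables are uniformly bounded and whose constraints vary continuously with the objective.

**Proposition 2.** *Let $\mathcal U$ be a compact neighborhood of $p$ in the space of polynomials of degree at most $d$, where $d\ge2$. For $q\in\mathcal U$, let $K(q)$ be a convex set of points $(x,t,w,z)$ in a fixed space, and suppose that $\{(q,v):q\in\mathcal U,\ v\in K(q)\}$ is compact. Suppose also that, for each $q$, minimizing $t$ over the feasible points of $K(q)$ gives $\min_Fq$, and that every optimal solution has $x\in\arg\min_Fq$. Then $K(p)\cap\{t\le p^*\}$ is an exact formulation for $p$.*

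*Proof.* Condition (a) is immediate. For (b), let $x^*$ be a global minimizer of $p$. For small $\delta>0$, the polynomial $q_\delta=p+\delta\|x-x^*\|_2^2$ lies in $\mathcal U$. Its minimum on $F$ is $p^*$, attained only at $x^*$. Thus $K(q_\delta)$ has a feasible point $(x^*,p^*,w_\delta,z_\delta)$. By compactness, these points have a limit point in $K(p)$ as $\delta\downarrow0$, and its $z$-part is integral. ∎

## 4 Mixed-integer linear programming reformulation for any fixed degree

We now match Theorem 3 with a MILP. The binary variables select a face and a cell. Within the cell, we replace the objective by a cubic and enclose the relevant points in a polytope on which that cubic is nearly constant.

### 4.1 Enclosing the minimizers of a cubic

We use the following form of the ellipsoid method (Grötschel et al. 1988, Theorem 4.6.1). Let $C\subseteq\mathbb R^s$ be a compact convex set given by a separation oracle. Suppose that we know a ball containing $C$ and the radius of some ball contained in $C$. Then one can compute, in oracle-polynomial time, a rational ellipsoid containing $C$ whose concentric copy, shrunk by the factor $(s+1)\sqrt s$, lies in $C$. We call this the *rounding algorithm*.

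**Proposition 3.** *Let $G\subseteq[0,1]^n$ be a non-empty polytope given by rational inequalities, and let $L$ be the linear space parallel to its affine hull. Let $q$ be a rational cubic, let $q^*=\min_Gq$, and let $\delta>0$ be rational. Call $x\in G$ good if $q(x)\le q^*+\delta$ and $\nabla^2q(x)$ is positive semidefinite on $L$.*

*One can compute in polynomial time a number $\tau$ and inequalities defining a polytope $Q\subseteq G$, possibly empty, such that:*

1. *$q\le\tau$ on $Q$;*
2. *if a good point exists, then $Q$ contains all good points and $\tau\le q^*+C_1n^9\delta$.*

*Here $C_1\ge1$ is an absolute integer constant.*

*Proof.* The case $\dim G=0$ is trivial. Otherwise, we work in rational coordinates on the affine hull of $G$, of dimension $s$. Let $\tilde q=q+(\delta/n)\|x\|_2^2$, so that $q\le\tilde q\le q+\delta$ on $G$. Define
$$C=\{x\in G:\nabla^2\tilde q(x)\succeq0\text{ on }L\},\qquad C(\ell)=\{x\in C:\tilde q(x)\le\ell\}.$$
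Since the Hessian is affine, $C$ is convex and $\tilde q$ is convex on $C$.

*Separation.* A rational point $y\notin G$ is separated from $C(\ell)$ by an inequality of $G$. If $y\in G\setminus C$, symmetric Gaussian elimination gives $v\in L$ with $v^\top\nabla^2\tilde q(y)v<0$. The linear inequality $v^\top\nabla^2\tilde q(x)v\ge0$ then separates $y$. If $y\in C\setminus C(\ell)$, we use $\tilde q(y)+\nabla\tilde q(y)^\top(x-y)\le\ell$. All of this takes polynomial time.

*An inner ball.* Suppose that $x$ is good and $\ell\ge q^*+3\delta$. Then $\tilde q(x)\le\ell-\delta$, and $\nabla^2\tilde q(x)\succeq(2\delta/n)I$ on $L$. Both $\tilde q$ and its Hessian have Lipschitz constants of polynomial encoding length on the cube. Hence
$$x+\eta(G-x)\subseteq C(\ell)$$
for some $\eta>0$ of polynomial encoding length, computable from the input alone. A rational polytope contains, within its affine hull, a ball whose radius has polynomial encoding length. We thus obtain an inner radius that is valid for all these sets $C(\ell)$.

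*Choosing the level.* We always run the rounding algorithm with this inner radius, and we stop it if it exceeds its time bound. Say that $\ell$ *passes* if the algorithm, applied to $C(\ell)$, returns an ellipsoid whose center lies in $C(\ell)$. This can be checked exactly.

No level below $q^*$ passes. If a good point exists, every level $\ell\ge q^*+3\delta$ passes. So we return $Q=\emptyset$ if the level $\|\tilde q\|+3\delta$ fails. Otherwise, bisection between this level and $-\|\tilde q\|-1$ finds a passing level $\ell_1$ that exceeds a failing level by at most $\delta$. Set $\ell=\ell_1+3\delta$. If a good point exists, then
$$q^*+3\delta\le\ell\le q^*+7\delta.\tag{2}$$

*The output.* Return $Q=\emptyset$ if $\ell$ fails. Otherwise, use a rational $LDL^\top$ factorization to write the returned ellipsoid as $\sum_i\beta_i(v_i^\top(y-a))^2\le1$. Choose rationals $\gamma_i$ with $\beta_i/4\le\gamma_i^2\le\beta_i$, and introduce the coordinates $\xi_i=\gamma_iv_i^\top(y-a)$.

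Let $Q$ be the part of $G$ on which $\|\xi\|_\infty\le1$. Expand $\tilde q$ as a polynomial in $\xi$. Let $\tau$ be its constant term plus the sum of the absolute values of its other coefficients. Statement 1 then holds in every case.

Suppose now that a good point exists. By (2), $C(\ell)$ contains all good points, and the guarantee of the rounding algorithm applies. The cube $\|\xi\|_\infty\le1$ contains the ellipsoid and lies in its dilation by $2\sqrt s$. Since $2s(s+1)\le4n^2$,
$$\{\|\xi\|_\infty\le1/(4n^2)\}\subseteq C(\ell)\subseteq Q.$$
By (2), $0\le\tilde q-q^*\le7\delta$ on the smaller cube.

The coefficients of a cubic bounded by one on $[-1,1]^s$ are bounded by an absolute constant. Indeed, each monomial involves at most three variables, so we can set the others to zero and use the equivalence of norms on trivariate cubics. After rescaling, each of the $O(n^3)$ coefficients of $\tilde q-q^*$ in the variables $\xi$ is $O(n^6\delta)$. This proves statement 2. ∎

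### 4.2 Constructing the MILP

Polynomial-time computations on binary variables need no further integer variables. This is the standard simulation of Boolean circuits by linear constraints (see, e.g., Yannakakis 1991).

**Proposition 4.** *Suppose that a polynomial-time algorithm maps an instance and a vector $z\in\{0,1\}^k$ to rational inequalities defining a polytope $P_z\subseteq[-2,2]^{n+1}$. Then one can construct, in time polynomial in $k$ and the size of the instance, a MILP whose feasible set projects onto $\bigcup_zP_z$ and whose only integer variables are $z$.*

*Proof.* Clear denominators and pad the output to a fixed format, in which each coefficient is the difference of two non-negative binary integers. With the instance fixed, construct a polynomial-size NAND circuit that computes all the output bits from $z$.

For a gate with inputs $u,v$, introduce a continuous variable $y$ with
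$$\max\{1-u,1-v\}\le y\le\min\{1,2-u-v\}.$$
For binary $z$, these constraints force every gate to take its correct value. The product $\pi$ of an output bit $y$ and a variable $\xi\in[-2,2]$ is then determined by
$$|\pi|\le2y,\qquad|\pi-\xi|\le2(1-y).$$
Each inequality of $P_z$ is linear in these products and the output bits. ∎

**Theorem 4.** *Fix $d$. Consider rational instances of PP with $\deg p\le d$ and $\|p\|\le1$, in which $r$ variables occur in monomials of degree at least four. Given a rational $0<\epsilon<1$, one can construct in polynomial time a MILP that is an $\epsilon$-formulation with at most*
$$n+\tfrac14\min\{r,n-2\}\log_2(1/\epsilon)+O(r\log n)$$
*binary variables. The implied constant depends only on $d$. In particular, $n$ binary variables suffice for cubics, for every such $\epsilon$.*

*Proof.* We first prove the bound with $r$ in place of $\min\{r,n-2\}$.

*Step 1: faces and cells.* Let $R$ index the $r$ variables in question, and set $\delta=\epsilon/(2C_1n^9)$. Let $h=2^{-\beta}$, where $\beta\ge0$ is the least integer with $rd^4h^4\le\delta$. Then $\beta\le\frac14\log_2(1/\epsilon)+O(\log n)$.

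We use $n$ binary variables to encode a set $J$, and $r\beta$ more to encode a corner $c\in\{0,h,\dots,1-h\}^R$. They determine the polytope
$$G=\{x\in F:x_J=0,\ c\le x_R\le c+he\}.$$
If $G$ is empty, set $P_z=\emptyset$.

Otherwise, let $\hat p$ be the sum of the terms of $p$ of degree at least four. It depends only on $x_R$. Let $\hat p_c$ be its third-order Taylor polynomial at $c$, and define the cubic
$$q=(p-\hat p)+\hat p_c+\tfrac14d^4h^2\|x_R-c\|_2^2.$$
On the unit cube, $|D^4\hat p[v_1,\dots,v_4]|\le d^4\prod_i\|v_i\|_\infty$. Taylor's theorem therefore gives, on $G$,
$$|\hat p-\hat p_c|\le\tfrac1{24}d^4h^4,\qquad|v^\top\nabla^2(\hat p-\hat p_c)v|\le\tfrac12d^4h^2\|v_R\|_2^2.$$
Consequently,
$$|q-p|\le\delta/2\quad\text{and}\quad\nabla^2q\succeq\nabla^2p\qquad\text{on }G.\tag{3}$$
For $r=0$, this holds because $q=p$.

Apply Proposition 3 to $(G,q,\delta)$, and set
$$P_z=\{(x,t):x\in Q,\ t=\tau+\delta/2-\epsilon,\ |t|\le2\}.$$
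Proposition 4 turns the union of these polytopes into a MILP. On $P_z$ we have $p(x)\le\tau+\delta/2=t+\epsilon$, which proves (a).

For (b), let $x^*$ be a global minimizer. Take $J=\{j:x_j^*=0\}$ and a cell containing $x^*_R$. The space parallel to $G$ lies in $L_J$, so (1) and (3) show that $\nabla^2q(x^*)$ is positive semidefinite on it. Also, by (3),
$$q^*\le q(x^*)\le p^*+\delta/2\le q^*+\delta.$$
Thus $x^*$ is good, so $x^*\in Q$. The corresponding value of $t$ satisfies
$$p^*-\epsilon\le t\le p^*+\delta+C_1n^9\delta-\epsilon\le p^*.$$
In particular $|t|\le2$, which proves (b).

*Step 2: the case $r\ge n-1$.* Remove redundant equations. Since $F$ is bounded, some non-zero equation remains. Solve it for a variable whose coefficient has the largest absolute value, say $x_n$, and substitute into $p$. This leaves $p$ unchanged on $F$ and multiplies $\|p\|$ by at most $(2n)^d$. Rescaling $p$ and $\epsilon$ adds only $O(\log n)$ to $\beta$.

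If now $|R|\le n-2$, Step 1 applies. Otherwise $R=\{1,\dots,n-1\}$, and we show that one coordinate of $c$ can be encoded with $O(\log n)$ bits.

Eliminate $x_n$ from the constraints as well. Let $\Phi$ consist of the non-zero affine functions that define the resulting constraints, together with the non-zero first partial derivatives of $p$. Some $\phi\in\Phi$ vanishes at $x_R^*$. Indeed, if none of the affine functions does, then $x_R^*$ is an interior minimizer, and all the partial derivatives vanish there.

We claim that some derivative $\psi=\partial^\alpha\phi$ and some index $j$ satisfy
$$|\psi(c)|<2nh\,|\partial_j\psi(c)|.\tag{4}$$
If not, then $|\partial^\alpha\phi(c)|\le(2nh)^{-|\alpha|}|\phi(c)|$ for every multi-index $\alpha$. Since $\phi$ is a non-zero polynomial, this implies $\phi(c)\ne0$. Taylor's formula then gives
$$|\phi(x_R^*)-\phi(c)|\le(\exp(1/2)-1)\,|\phi(c)|<|\phi(c)|,$$
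contradicting $\phi(x_R^*)=0$.

Restrict $\psi$ to the line through $c$ in coordinate direction $j$. By (4), this univariate polynomial is non-constant. Since $\psi'(y)/\psi(y)=\sum_\zeta(y-\zeta)^{-1}$, where $\zeta$ runs over its complex roots, some root lies within $2dnh$ of $c_j$.

Given $(\phi,\alpha,j)$ and the other coordinates of $c$, we can therefore list $O(n)$ candidates for $c_j$ in polynomial time, by approximating the roots to within $h$. Encoding $(\phi,\alpha,j)$ and a position in this list takes $O(\log n)$ bits. Invalid codes are assigned the empty polytope. The construction of Step 1 now needs only $n+(n-2)\beta+O(\log n)$ binary variables. ∎

### 4.3 Bound comparison

**Corollary 1.** *Fix $d\ge4$. Let $n\ge2$ and $0\le r\le n$, and let $0<\epsilon<1/(8n^5)$ be rational. Consider the rational instances of PP with $F\subseteq[0,1]^n$, $\deg p\le d$ and $\|p\|\le1$, in which at most $r$ variables occur in monomials of degree at least four. The least $k$ such that each of them has an $\epsilon$-formulation with $k$ integer variables is*
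$$n+\tfrac14\min\{r,n-2\}\log_2(1/\epsilon)\pm O(1+r\log n).$$
*For $r=0$, it is $n-1$ or $n$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, let $\rho=\min\{r,n-2\}$. After scaling $t$, an $\epsilon$-formulation for $p_\rho/n^2$ is an $n^2\epsilon$-formulation for $p_\rho$, so Theorem 3 applies. ∎

## 5 Conclusion

Among formulations that keep all global minimizers, exact reformulation with one binary variable per inequality extends from quadratic to cubic objectives, and it fails in degree four. Beyond degree three, the worst-case cost of accuracy has the same leading term for every fixed degree. Arbitrary convex constraints and general integer variables do not improve that term over polynomial-size MILPs.

Three questions remain. First, for quadratic objectives we proved that $n$ is optimal only among gradient formulations, and we did not determine the optimal number under Definition 1. Second, the MILP of Theorem 4 encodes the ellipsoid method and is not meant for computation, so a direct linear formulation with the coefficient $\frac14$ would be useful. Third, ICP is explicit and has only two matrix inequalities, but we have not tested its numerical performance.
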